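\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heading}[1]{\vskip 4mm\noindent #1\par\nopagebreak\vskip 2mm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\noindent SHARP LOWER BOUNDS FOR DRIFT ESTIMATION IN THE\\ COX--INGERSOLL--ROSS MODEL BELOW THE FELLER THRESHOLD:\\ CONTINUOUS OBSERVATIONS
\vskip 4mm

\noindent Key Words: Cox--Ingersoll--Ross process, continuous observations, Feller condition, lower bound, adaptive estimation.
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\heading{ABSTRACT}

The solution of $dr_t=(a-br_t)dt+\sigma\sqrt{r_t}\,dW_t$ is observed continuously on $[0,T]$, with $a,b>0$ unknown and $\sigma>0$ known. We determine how accurately $a$ can be estimated when $2a<\sigma^2$. An estimator built from finitely many integrals $\int_0^Tf_i(r_t)dt$, with fixed Borel functions satisfying a local integrability condition, cannot converge faster than $T^{-1/2}$ outside a null set of parameters. Other estimators can be exponentially accurate. Let $p_T$ be the probability that zero is not reached by time $T$. Every estimator that is consistent for $2a>\sigma^2$ has mean squared error at least $(1+o(1))(\sigma^2-2a)^2p_T$ for $2a<\sigma^2$. For arbitrary estimators the bound is $(\sigma^2-a)(\sigma^2-2a)p_T/(bT)$, in the sense of the upper limit and for almost every $(a,b)$. Both bounds are attained by explicit functions of three Lebesgue integrals, two of which have integrands depending on $T$. Thus not knowing whether the Feller condition holds costs a factor of order $T$.

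\heading{1. INTRODUCTION}

Let $a,b,\sigma,r_0$ be positive numbers and let $W$ be a Wiener process. The Cox--Ingersoll--Ross (CIR) process is the nonnegative solution of
\begin{equation}\label{sde}
dr_t=(a-br_t)\,dt+\sigma\sqrt{r_t}\,dW_t
\end{equation}
started at $r_0$. It avoids zero exactly when the Feller condition $2a\ge\sigma^2$ holds.

Likelihood inference on $(a,b)$ from a continuous record was developed by Overbeck (1998) and by Ben Alaya and Kebaier (2012, 2013). For $2a>\sigma^2$ the model is locally asymptotically normal and the maximum likelihood estimator is efficient. Du Roy de Chaumaray (2017) obtained large deviations in this region, also for simplified versions of the estimator.

The maximum likelihood estimator involves $\int_0^Tr_t^{-1}dt$, which diverges once zero is reached. Since the observer does not know on which side of the threshold $a$ lies, Dehtiar, Mishura and Ralchenko (2022) proposed
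\[
\tilde a_T=\frac{\sigma^2}{2}\cdot\frac{\bar r_T^{\,2}}{\frac1T\int_0^Tr_t^2dt-\bar r_T^{\,2}},\qquad
\tilde b_T=\frac{\tilde a_T}{\bar r_T},\qquad\text{where }\bar r_T=\frac1T\int_0^Tr_t\,dt,
\]
and proved strong consistency for all positive parameters. Prykhodko and Ralchenko (2025) established asymptotic normality. Poberezhets and Ralchenko (2026) proved convergence of moments, so that $\E(\tilde a_T-a)^2\sim a(2a+\sigma^2)/(bT)$.

It is also known that a path which has reached zero determines $a$. To our knowledge this goes back to Overbeck (1998), who modified the maximum likelihood estimator to cover the singular part of the parameter space. Hence exponentially small error probabilities are possible for $2a<\sigma^2$. We are not aware of earlier lower bounds for the risk in this region under continuous observation.

In this paper we find out how far $\tilde a_T$ can be improved for $2a<\sigma^2$ and $b>0$. The answer depends on the class of estimators.

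First, the rate cannot be improved by changing or adding Lebesgue integrals. For any finite family of fixed Borel integrands satisfying the integrability condition \eqref{adm}, no function of the integrals converges faster than $T^{-1/2}$, except on a null set of values of $a$ (Theorem~\ref{th:fixed}).

Second, let $p_T$ be the probability of not reaching zero by time $T$. It is of order $e^{-b(1-2a/\sigma^2)T}$. An estimator that is consistent at the point $(\sigma^2-a,b)$ has, at $(a,b)$, mean squared error at least
\begin{equation}\label{bound1}
(1+o(1))\,(\sigma^2-2a)^2\,p_T .
\end{equation}
Third, without any consistency requirement, the mean squared error is at least
\begin{equation}\label{bound2}
(1+o(1))\,\frac{(\sigma^2-a)(\sigma^2-2a)}{bT}\,p_T
\end{equation}
along a sequence $T\to\infty$, for almost every $(a,b)$ with $2a<\sigma^2$ (Theorem~\ref{th:lower}).

Both constants are sharp (Theorem~\ref{th:upper}). We join $\tilde a_T$ to a simplified maximum likelihood estimator by a one-parameter family and choose a member of this family depending on $T$. The resulting estimator is strongly consistent for all $a,b>0$, has the efficient variance for $2a>\sigma^2$, and attains \eqref{bound1}. A modification, intended for an observer who knows that $2a<\sigma^2$, attains \eqref{bound2}.

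The bounds \eqref{bound1} and \eqref{bound2} rest on the classical duality between Bessel processes of dimensions $d$ and $4-d$; see G\"oing-Jaeschke and Yor (2003), and Lambert (2007) for conditioning on non-extinction. The two-point argument behind \eqref{bound1} is in the spirit of Brown and Low (1996). Passing from local bounds to almost everywhere bounds is an idea of Le Cam (1953) and Bahadur (1964).

Section~2 collects known facts. Section~3 treats fixed Lebesgue integrals, and Section~4 treats arbitrary estimators. In Section~5 we construct the optimal estimators, and in Section~6 we compare the risks.

\heading{2. PRELIMINARIES}

The numbers $\sigma$ and $r_0$ are fixed and known. For $\theta=(a,b)\in(0,\infty)^2$, let $\prob_\theta$ be the law of $r$ on the path space with its natural filtration $(\mathcal F_t)$. A superscript, as in $\prob^x_\theta$, indicates another starting point. An estimator is a family of real $\mathcal F_T$-measurable variables $a_T$. Put
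\[
\alpha=\frac{2a}{\sigma^2},\qquad \beta=\frac{2b}{\sigma^2},\qquad
\Theta_-=\{\theta:\alpha<1\},\qquad\Theta_+=\{\theta:\alpha>1\}.
\]
Let $\tau_x$ be the hitting time of $x$, and let $\tau=\tau_0$. Unspecified limits are taken as $T\to\infty$. Positive constants $c,C$ may change from line to line and never depend on $T$ or on the regularization parameter $\eps$ of Section~5.

\begin{prop}\label{prop:CIR}
Let $a,b>0$.
\begin{enumerate}[1)]
\item If $\alpha\ge1$, then $\tau=\infty$ a.\,s. If $\alpha<1$, then $\tau<\infty$ a.\,s.
\item Let $\kappa_t=(1-e^{-bt})/\beta$. Under $\prob_\theta^x$, $x\ge0$, the variable $r_t/\kappa_t$ has the gamma law with unit scale and random shape $\alpha+\Pi$, where $\Pi$ is Poisson with mean $xe^{-bt}/\kappa_t$.
\item $\sup_{t\ge0}\E_\theta r_t^p<\infty$ for every $p>-\alpha$.
\item Let $p_\infty$ be the gamma density with shape $\alpha$ and rate $\beta$. If $f$ is $p_\infty$-integrable, then $\frac1T\int_0^Tf(r_t)dt\to\int fp_\infty\,dx$ a.\,s. Moreover, $r_T/T\to0$ a.\,s.
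\item Let $s'(x)=x^{-\alpha}e^{\beta x}$ and $m(x)=2/(\sigma^2xs'(x))$. For Borel $f\ge0$,
\begin{align}
\E^x_\theta\int_0^{\tau_u}f(r_t)dt&=\int_0^u\bigl(s(u)-s(x\vee y)\bigr)f(y)m(y)\,dy,\quad 0\le x\le u,\label{green1}\\
\E^x_\theta\int_0^{\tau_l}f(r_t)dt&=\int_l^\infty\bigl(s(x\wedge y)-s(l)\bigr)f(y)m(y)\,dy,\quad x\ge l>0.\label{green2}
\end{align}
\end{enumerate}
\end{prop}

For 1) and 2) see Alfonsi (2015, Sec.~1.2), and for 3) see Ben Alaya and Kebaier (2013, Prop.~3). Statement 4) is contained in Pap and Szab\'o (2016, Thm.~2.2) and in the proof of Theorem~1 of Deelstra and Delbaen (1995). Statement 5) gives the Green functions of a linear diffusion (Borodin and Salminen, 2002, Ch.~II).

For $\theta\in\Theta_+$ put $\gamma=a-\sigma^2/2$ and
\[
H_T=\int_0^T\frac{dt}{r_t},\quad M_T=\int_0^T\frac{dW_t}{\sqrt{r_t}},\quad N_T=\int_0^T\sqrt{r_t}\,dW_t,\quad
\Delta_T=\frac1{\sigma\sqrt T}\binom{M_T}{-N_T}.
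\]
Statement 4) and the martingale central limit theorem give the following.

\begin{cor}\label{cor:clt}
Let $\theta\in\Theta_+$. Then $\bar r_T\to a/b$ and $H_T/T\to b/\gamma$ a.\,s., and $\Delta_T\Rightarrow\mathcal N(0,I(\theta))$, where
\[
I(\theta)=\frac1{\sigma^2}\begin{pmatrix}b/\gamma&-1\\-1&a/b\end{pmatrix},\qquad
I(\theta)^{-1}=2\gamma\begin{pmatrix}a/b&1\\1&b/\gamma\end{pmatrix}.
\]
\end{cor}

We write $v(\theta)=a(2a-\sigma^2)/b$ for the upper left entry of $I(\theta)^{-1}$.

\heading{3. ESTIMATORS BASED ON FIXED LEBESGUE INTEGRALS}

Let $f_1,\dots,f_k$ be Borel functions on $[0,\infty)$ such that
\begin{equation}\label{adm}
\int_0^u|f_i(x)|\,x^{p-1}dx<\infty\quad\text{for all }p,u>0 .
\end{equation}
By \eqref{green1}, the statistic
\[
V_T=\left(\int_0^Tf_1(r_t)dt,\dots,\int_0^Tf_k(r_t)dt\right)
\]
is then defined for all $\theta$. Condition \eqref{adm} holds for every locally bounded function and for the logarithm. It imposes no smoothness and no restriction on growth at infinity.

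Put $\mathbf f=(1,f_1,\dots,f_k)$ and number the coordinates from $0$ to $k$. The process spends no time in a Lebesgue null set. After discarding redundant functions, we may therefore assume that the coordinates of $\mathbf f$ are linearly independent modulo null functions. They are then independent on some interval $[l,u]$ with $0<l<r_0<u$, because the spaces of linear relations valid on $[1/n,n]$ decrease to $\{0\}$.

Cut the path at the successive hitting times of $u,l,u,l,\dots$ Let $U_0$ be the integral of $\mathbf f(r_t)$ over the initial piece. For $j\ge1$, let $D_j$ and $U_j$ be its integrals over the $j$th downcrossing from $u$ to $l$ and over the upcrossing that follows. These vectors are independent, and their zeroth coordinates are the durations of the pieces.

\begin{lem}\label{l:cross}
Let $(a,b)\in\Theta_-$.
\begin{enumerate}[1)]
\item For $a'$ in a neighborhood of $a$, the second moments of $U_0$ and $U_1$ under $\prob_{(a',b)}$ are bounded, and $\E_{(a',b)}U_1$ is Lipschitz in $a'$.
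\item The duration of a downcrossing has finite variance.
\item The law of $D_1$ is absolutely continuous on $\mathbb R^{k+1}$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Since $\alpha<1$, the function $s$ is bounded on $[0,u]$. By \eqref{green1} and \eqref{adm}, the expectation $\E^x\int_0^{\tau_u}|\mathbf f(r_t)|dt$ is bounded by a constant $C$, uniformly in $x\le u$ and in $a'$ near $a$. The Markov property bounds the second moment by $2C^2$. Differentiation of \eqref{green1} in $a'$ at $x=l$ produces at worst a factor $\log y$, which is absorbed by \eqref{adm}.

2. The function $s'(y)\int_y^\infty m(x)dx$ is bounded on $[l,\infty)$, so \eqref{green2} gives $\E^y\tau_l\le Cy$. Hence $\E^u\tau_l^2\le C\E^u\int_0^{\tau_l}r_t\,dt<\infty$, again by \eqref{green2}.

3. During a downcrossing, $s(r_t)-s(l)$ is a time change of a Brownian motion started at $\xi=s(u)-s(l)$ and stopped at zero. Let $\ell(z)$ be the total local time of this Brownian motion. Then
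\[
D_1=\int_0^\infty\mathbf g(z)\ell(z)\,dz,\qquad \mathbf g\bigl(s(x)-s(l)\bigr)=\frac{\mathbf f(x)}{\sigma^2xs'(x)^2}.
\]
The coordinates of $\mathbf g$ are integrable and linearly independent on $[0,\xi]$. By the Ray--Knight theorem (Borodin and Salminen, 2002, Ch.~V), $\ell$ is a Markov process which on $[0,\xi]$ has the law of $\omega^2+\tilde\omega^2$, where $\omega,\tilde\omega$ are independent Brownian motions started at zero.

Condition on $\tilde\omega$, on $\omega(\xi)$, and on $\ell$ restricted to $[\xi,\infty)$. Then $D_1=\mathrm{const}+\int_0^\xi\mathbf g\,\omega^2dz$. The bridge part of $\omega$ equals $\sum_j\zeta_je_j$, where the $\zeta_j$ are independent standard normal variables and $e_j(z)$ is a nonzero multiple of $\sin(j\pi z/\xi)$. We have
\[
\frac{\partial D_1}{\partial\zeta_j}=2\int_0^\xi\mathbf g\,\omega\,e_j\,dz .
\]
These vectors span $\mathbb R^{k+1}$ a.\,s. Indeed, if a vector $w$ is orthogonal to all of them, then all sine coefficients of $(w\cdot\mathbf g)\omega$ vanish. Since $\omega\ne0$ almost everywhere, this forces $w=0$.

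Thus, a.\,s., there is a set $J$ of $k+1$ indices for which the Jacobian of $D_1$ in $(\zeta_j)_{j\in J}$ is nonzero. For fixed $J$ and fixed remaining coefficients, $D_1$ is a polynomial map of $(\zeta_j)_{j\in J}$. The preimage of a null set under this map meets the set where the Jacobian is nonzero in a null set. A union over the countably many $J$ finishes the proof.
\end{proof}

\begin{thm}\label{th:fixed}
Assume \eqref{adm} and let $(a,b)\in\Theta_-$. There are $h,c,T_0>0$ such that, for all $T\ge T_0$, all $a'$ with $|a'-a|\le h/\sqrt T$, and all Borel $g\colon\mathbb R^k\to\mathbb R$,
\begin{equation}\label{twopoint}
\prob_{(a,b)}\left\{|g(V_T)-a|\ge\tfrac{|a'-a|}2\right\}+\prob_{(a',b)}\left\{|g(V_T)-a'|\ge\tfrac{|a'-a|}2\right\}\ge c .
\end{equation}
Consequently, for any Borel functions $g_T$ and any $b>0$, the set of $a\in(0,\sigma^2/2)$ for which $\sqrt T\,(g_T(V_T)-a)\to0$ in $\prob_{(a,b)}$-probability has Lebesgue measure zero.
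\end{thm}

\begin{proof}
Call the total mass of $\lambda\wedge\lambda'$ the overlap of two measures $\lambda,\lambda'$. The overlap of two mixtures with the same mixing measure is at least the mixture of the overlaps. For \eqref{twopoint} it suffices to bound from below the overlap of the two laws of $V_T$.

1. Let $\prob'$ be the law of the process that uses the parameter $a$ during downcrossings and the parameter $a'$ at all other times. During downcrossings $r_t\ge l$. By Girsanov's theorem, the relative entropy of $\prob'$ with respect to $\prob_{(a',b)}$ on $\mathcal F_T$ is at most $h^2/(2\sigma^2l)$. By Pinsker's inequality, their total variation distance is at most $Ch$. It is therefore enough to show that the laws of $V_T$ under $\prob_{(a,b)}$ and $\prob'$ have overlap at least $c$, where $c$ does not depend on $h\le1$. We then take $h$ small.

2. Realize these two processes with the same downcrossings and with independent remaining pieces. Put
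\[
Z_n=U_0+\sum_{j=1}^n(D_j+U_j),\qquad Z_n'=U_0'+\sum_{j=1}^n(D_j+U_j').
\]
The coordinate $Z_n^{(0)}$ is the time at which the $n$th cycle ends. Let $\bar t$ be the mean duration of a cycle under $\prob_{(a,b)}$, and consider those $n$ for which $|n\bar t-T|\le\sqrt T$. Lemma~\ref{l:cross} gives
\begin{equation}\label{close}
\E|Z_n-Z_n'|^2\le Cn+Cn^2(a'-a)^2\le Cn,\qquad \E\bigl(Z_n^{(0)}-T\bigr)^2\le Cn .
\end{equation}

3. By Lemma~\ref{l:cross}, the law of $D_1$ dominates $q\chi$, where $q>0$ and $\chi$ is a probability law with a bounded, compactly supported density. So each $D_j$ can be generated by tossing a coin, drawing from $\chi$ with probability $q$ and from a residual law otherwise. With probability tending to one, at least $\lfloor qn/2\rfloor$ of $D_1,\dots,D_n$ are drawn from $\chi$. On this event let $X$ be the centered sum of the first $\lfloor qn/2\rfloor$ such draws, and write
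\[
Z_n=X+Y,\qquad Z_n'=X+Y'.
\]
Conditionally on this event, $X$ is independent of $(Y,Y')$. We have $\E|X|^2\le Cn$. By \eqref{close}, there is $L$ such that, with probability at least $1/2$, this event occurs and
\[
|Y-Y'|\le L\sqrt n,\qquad |Y^{(0)}-T|\le L\sqrt n .
\]

For normalized sums of i.\,i.\,d.\ vectors with a bounded density and finite variance, the densities converge uniformly to the Gaussian density (Bhattacharya and Ranga Rao, 1976, Thm.~19.1). Hence, for each fixed $L'$ and all large $n$, the density of $X$ is at least $cn^{-(k+1)/2}$ on the ball of radius $L'\sqrt n$. Given $(Y,Y')$ as above, the conditional densities of both $Z_n$ and $Z_n'$ are therefore at least $cn^{-(k+1)/2}$ on the box
\[
\bigl\{z:\ T-1<z^{(0)}\le T,\ \ |z^{(i)}-Y^{(i)}|\le\sqrt n,\ i=1,\dots,k\bigr\}.
\]
The box has volume $(2\sqrt n)^k$. It follows that the laws of $Z_n$ and $Z_n'$, restricted to the slab $\{T-1<z^{(0)}\le T\}$, have overlap at least $cn^{-1/2}$.

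4. Consider the event that the $n$th cycle ends in $(T-1,T]$ and the next downcrossing lasts longer than $1$. These events are disjoint for different $n$. On such an event, $V_T$ is the same function of the accumulated vector ($Z_n$ or $Z_n'$) and of the next downcrossing in both models. That downcrossing is independent of the past, has the same law in both models, and lasts longer than $1$ with a fixed positive probability. So each $n$ contributes at least $cn^{-1/2}$ to the overlap of the laws of $V_T$. There are at least $c\sqrt T$ values of $n$, all of order $T$. This proves \eqref{twopoint}.

5. Suppose that the last assertion fails, and let $T$ run through the integers. By Egorov's theorem, $\E_{(a,b)}\min\{1,\sqrt T|g_T(V_T)-a|\}\to0$ uniformly for $a$ in a set $\Xi$ of positive measure. At a density point $a\in\Xi$ we can choose $a'=a'(T)\in\Xi$ with $\sqrt T(a'-a)\to h/2$. Both terms in \eqref{twopoint} then tend to zero, a contradiction.
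\end{proof}

\heading{4. LOWER BOUNDS FOR ARBITRARY ESTIMATORS}

For $\theta\in\Theta_-$ put
\[
\nu=1-\frac{2a}{\sigma^2}\in(0,1),\qquad a^\circ=\sigma^2-a,\qquad\theta^\circ=(a^\circ,b)\in\Theta_+ .
\]
Thus $\theta^\circ$ is the reflection of $\theta$ in the Feller threshold, and $2a^\circ/\sigma^2=1+\nu$. Let $p_T=p_T(\theta)=\prob_\theta\{\tau>T\}$, and let $\Q_{\theta,T}$ be the conditional law $\prob_\theta\{\,\cdot\mid\tau>T\}$ on $\mathcal F_T$. The first lemma is the Bessel duality mentioned in the introduction. We include its short proof.

\begin{lem}\label{l:mirror}
Let $\theta\in\Theta_-$. Then
\[
\frac{d\Q_{\theta,T}}{d\prob_{\theta^\circ}}=w_T:=\frac{r_T^{-\nu}}{\E_{\theta^\circ}r_T^{-\nu}}\quad\text{on }\mathcal F_T,\qquad\sup_{T\ge1}\E_{\theta^\circ}w_T^2<\infty .
\]
Moreover, with $z_T=\beta r_0/(e^{bT}-1)$,
\begin{equation}\label{pT}
p_T=\frac1{\Gamma(\nu)}\int_0^{z_T}x^{\nu-1}e^{-x}dx\sim\frac{(\beta r_0)^\nu}{\Gamma(1+\nu)}\,e^{-\nu bT}.
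\end{equation}
\end{lem}

\begin{proof}
By It\^o's formula, before $\tau$ the process $e^{\nu bt}(r_t/r_0)^\nu$ is the stochastic exponential of $\nu\sigma\int_0^tr_s^{-1/2}dW_s$. Stop it at the exit from $(1/n,n)$ and use it as a density. This adds $\nu\sigma^2=a^\circ-a$ to the drift. Letting $n\to\infty$, we get by monotone convergence
\[
\E_\theta[F;\tau>T]=e^{-\nu bT}\,\E_{\theta^\circ}\bigl[F\,(r_0/r_T)^\nu\bigr]
\]
for every $\mathcal F_T$-measurable $F\ge0$. This gives the density $w_T$. By Proposition~\ref{prop:CIR}, 2),
\begin{equation}\label{psi}
\psi_\theta(t,x):=\E^x_{\theta^\circ}r_t^{-\nu}=\kappa_t^{-\nu}e^{-z}\sum_{n\ge0}\frac{z^n}{\Gamma(n+1+\nu)},\qquad z=\frac{xe^{-bt}}{\kappa_t}.
\end{equation}
Taking $F=1$ and using the series for the incomplete gamma function, we obtain \eqref{pT}. Also, $\psi_\theta(t,x)\to\beta^\nu/\Gamma(1+\nu)$ as $t\to\infty$, locally uniformly in $x\ge0$ and $\theta\in\Theta_-$. Since $2\nu<1+\nu$, the bound on $\E_{\theta^\circ}w_T^2$ follows from Proposition~\ref{prop:CIR}, 3).
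\end{proof}

By the Cauchy--Schwarz inequality, for $\mathcal F_T$-measurable $F$ and $T\ge1$,
\begin{equation}\label{CS}
\E_{\Q_{\theta,T}}|F|\le C\bigl(\E_{\theta^\circ}F^2\bigr)^{1/2}.
\end{equation}
In particular, convergence in probability passes from $\prob_{\theta^\circ}$ to $\Q_{\theta,T}$. We next show that the conditional experiment is locally asymptotically normal. Let $\Delta_T^\circ$ denote the vector $\Delta_T$ of the model $\prob_{\theta^\circ}$.

\begin{lem}\label{l:lan}
Let $\theta\in\Theta_-$. Under $\Q_{\theta,T}$ we have $\Delta_T^\circ\Rightarrow\mathcal N(0,I(\theta^\circ))$. If $\sqrt T(\theta_T-\theta)\to(h_1,h_2)$ and $h^\circ=(-h_1,h_2)$, then
\[
\log\frac{d\Q_{\theta_T,T}}{d\Q_{\theta,T}}-h^\circ\cdot\Delta_T^\circ+\frac12\,h^\circ\cdot I(\theta^\circ)h^\circ\to0\quad\text{in }\Q_{\theta,T}\text{-probability}.
\]
\end{lem}

\begin{proof}
Let $t=T-\sqrt T$. By Proposition~\ref{prop:CIR}, 3), $\Delta_T^\circ-\Delta_t^\circ\to0$ in $L^2(\prob_{\theta^\circ})$. Since $r_t$ is tight, \eqref{psi} gives
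\[
\E_{\theta^\circ}[w_T\mid\mathcal F_t]=\frac{\psi_\theta(\sqrt T,r_t)}{\psi_\theta(T,r_0)}\to1
\]
in probability. These variables are bounded in $L^2$, so they converge in $L^1$. Hence $\Delta_t^\circ$ has the same limit law under $\Q_{\theta,T}$ as under $\prob_{\theta^\circ}$. Corollary~\ref{cor:clt} and \eqref{CS} yield the first assertion.

Let $\nu_T$ correspond to $\theta_T$. By Lemma~\ref{l:mirror},
\[
\frac{d\Q_{\theta_T,T}}{d\Q_{\theta,T}}=r_T^{\nu-\nu_T}\,\frac{\psi_\theta(T,r_0)}{\psi_{\theta_T}(T,r_0)}\cdot\frac{d\prob_{\theta_T^\circ}}{d\prob_{\theta^\circ}}\bigg|_{\mathcal F_T}.
\]
The first two factors tend to one in $\prob_{\theta^\circ}$-probability, because $\log r_T$ is tight. Both $\theta_T^\circ$ and $\theta^\circ$ lie in $\Theta_+$. By Girsanov's formula and Corollary~\ref{cor:clt}, the logarithm of the last factor has the stated expansion under $\prob_{\theta^\circ}$. It remains to apply \eqref{CS}.
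\end{proof}

\begin{thm}\label{th:lower}
Let $a_T$ be an estimator.
\begin{enumerate}[1)]
\item Let $\theta\in\Theta_-$, and assume that $a_T\to a^\circ$ in $\prob_{\theta^\circ}$-probability. Then, for $0<x<\sigma^2-2a$,
\[
\liminf_{T\to\infty}\frac{\prob_\theta\{|a_T-a|>x\}}{p_T(\theta)}\ge1,\qquad
\liminf_{T\to\infty}\frac{\E_\theta(a_T-a)^2}{p_T(\theta)}\ge(\sigma^2-2a)^2 .
\]
\item Without any assumption on $a_T$, for Lebesgue almost every $\theta\in\Theta_-$,
\begin{equation}\label{ae}
\limsup_{T\to\infty}\frac{T\,\E_\theta(a_T-a)^2}{p_T(\theta)}\ge v(\theta^\circ)=\frac{(\sigma^2-a)(\sigma^2-2a)}{b}.
\end{equation}
Moreover, if $\Xi\subset\Theta_-$ is measurable and $\theta\in\Xi$ is a density point of $\Xi$, for instance an interior point, then
\begin{equation}\label{lam}
\liminf_{T\to\infty}\ \sup_{\theta'=(a',b')\in\Xi}\frac{T\,\E_{\theta'}(a_T-a')^2}{p_T(\theta')}\ge v(\theta^\circ).
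\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
1. By \eqref{CS}, $a_T\to a^\circ$ in $\Q_{\theta,T}$-probability. Since $a^\circ-a=\sigma^2-2a$ and $\prob_\theta\ge p_T\Q_{\theta,T}$ on $\mathcal F_T$, the first inequality follows. Letting $x\uparrow\sigma^2-2a$ gives the second.

2. We first prove \eqref{lam}. Since $\theta$ is a density point, for each $h\in\mathbb R^2$ there are $\theta_T(h)\in\Xi$ with $\sqrt T(\theta_T(h)-\theta)\to h$ and $\theta_T(0)=\theta$.

We use the local asymptotic minimax theorem in the following form (van der Vaart and Wellner, 1996, Thm.~3.11.5). Suppose that experiments indexed by $h\in\mathbb R^2$ are asymptotically normal with information matrix $I$, and that the quantities $\varphi_T(h)$ to be estimated satisfy $\sqrt T(\varphi_T(h)-\varphi_T(0))\to h_1$. Then, for every estimator,
\[
\sup_{F\text{ finite}}\ \liminf_{T\to\infty}\ \max_{h\in F}\ T\,\E_h\bigl(a_T-\varphi_T(h)\bigr)^2\ge(I^{-1})_{11}.
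\]
By Lemma~\ref{l:lan}, this applies to $\Q_{\theta_T(h),T}$, with $\varphi_T(h)$ the first coordinate of $\theta_T(h)$. The change of sign of $h_1$ does not affect the diagonal of the inverse matrix, so the bound is $v(\theta^\circ)$. Together with $\prob_{\theta'}\ge p_T(\theta')\Q_{\theta',T}$, this gives \eqref{lam}, also along any sequence $T\to\infty$.

Suppose that \eqref{ae} fails on a set of positive measure. Then there are a rational $\rho$, an integer $n_0$, and a set $\Xi$ of positive measure such that
\[
\frac{n\,\E_\theta(a_n-a)^2}{p_n(\theta)}\le\rho<v(\theta^\circ)\qquad\text{for all }\theta\in\Xi\text{ and all integers }n\ge n_0 .
\]
This contradicts \eqref{lam} at a density point of $\Xi$.
\end{proof}

\begin{remark}
The exceptional set in \eqref{ae} cannot be removed, as a constant estimator shows. Statement 1) has no exceptional set.
\end{remark}

\heading{5. ESTIMATORS ATTAINING THE BOUNDS}

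For $\eps>0$ define
\[
A_T(\eps)=\int_0^T\frac{dt}{r_t+\eps},\qquad B_T(\eps)=\int_0^T\frac{r_t\,dt}{(r_t+\eps)^2},\qquad
\check a_T(\eps)=\frac{\sigma^2}2\cdot\frac{\bar r_TB_T(\eps)}{(\bar r_T+\eps)A_T(\eps)-T}.
\]
The denominator is a.\,s.\ positive by the Cauchy--Schwarz inequality, since the path is not constant. The statistic $\check a_T(\eps)$ is the moment estimator associated with the test functions $x$ and $\log(x+\eps)$.

This family connects the two methods of Dehtiar, Mishura and Ralchenko (2022). Expanding in $1/\eps$ shows that $\check a_T(\eps)\to\tilde a_T$ as $\eps\to\infty$. On a positive path, the limit as $\eps\to0$ is $\frac{\sigma^2}2\bar r_TH_T/(\bar r_TH_T-T)$. This is the maximum likelihood estimator with the endpoint terms dropped; compare du Roy de Chaumaray (2017, Sec.~2.1). We set
\[
\eps_T=e^{-\lceil T\rceil^2},\qquad a_T^*=\min\{\check a_T(\eps_T),T\},\qquad b_T^*=\frac{a_T^*}{\bar r_T},\qquad
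a_T^{**}=\min\{a_T^*,\sigma^2-a_T^*\}.
\]
For $T\ge a$, the truncation does not increase the error and ensures that $|a_T^*-a|\le T$.

We omit the argument $\eps$ when it is clear. Put $y_t=r_t+\eps$ and $M_T^\eps=\int_0^T\sqrt{r_t}\,y_t^{-1}dW_t$. It\^o's formula gives
\begin{equation}\label{ito}
\log\frac{y_T}{y_0}=aA_T-b(T-\eps A_T)-\frac{\sigma^2}2B_T+\sigma M_T^\eps .
\end{equation}
Consequently,
\begin{equation}\label{error}
\check a_T(\eps)-a=\frac{(a/\bar r_T-b)(T-\eps A_T)+\sigma M_T^\eps-\log(y_T/y_0)}{A_T-(T-\eps A_T)/\bar r_T},
\end{equation}
where $0\le T-\eps A_T\le T$. We have $\langle M^\eps\rangle=B\le A$. The maximal inequality for the supermartingales $\exp(\pm\lambda M^\eps-\lambda^2B/2)$ therefore yields, for $\lambda,K>0$,
\begin{equation}\label{expo}
\prob_\theta\bigl\{\text{there is }t\text{ with }A_t\ge K\text{ and }|M_t^\eps|\ge\lambda A_t\bigr\}\le2e^{-\lambda^2K/2}.
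\end{equation}

The first auxiliary result shows that $A$ becomes very large immediately after a visit to zero.

\begin{lem}\label{l:occ}
Let $\theta\in\Theta_-$ and $0<\eps\le1$. Put $\delta=\eps^{1/4}$ and $K=\eps^{-\nu/4}$. Then $\prob_\theta^0\{A_\delta(\eps)<K\}\le C\eps^c$.
\end{lem}

\begin{proof}
Since $a=\sigma^2(1-\nu)/2$, the drift of $y_t^\nu$ equals
\[
\nu a\eps\,y_t^{\nu-2}-\nu b\,r_ty_t^{\nu-1}\le\nu a\eps^\nu/y_t .
\]
So $y_t^\nu-\nu a\eps^\nu A_t$ is a local supermartingale. Stop it at the first of the following times: $\delta$, $\tau_{\sqrt\eps}$, and the time when $A$ reaches $K$. Optional stopping gives
\[
\eps^{\nu/2}\,\prob_\theta^0\{\tau_{\sqrt\eps}\le\delta,\ A_\delta<K\}\le\eps^\nu(1+\nu aK).
\]
This probability is thus at most $C\eps^{\nu/4}$. By Proposition~\ref{prop:CIR}, 2),
\[
\prob_\theta^0\{\tau_{\sqrt\eps}>\delta\}\le\prob_\theta^0\{r_\delta<\sqrt\eps\}\le C(\sqrt\eps/\kappa_\delta)^\alpha\le C\eps^{\alpha/4}.\qedhere
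\]
\end{proof}

It follows that the paths which reach zero make a negligible contribution to the risk.

\begin{lem}\label{l:hit}
If $\theta\in\Theta_-$, then $\E_\theta[(a_T^*-a)^2;\tau\le T]\le Ce^{-cT^2}$ for all large $T$.
\end{lem}

\begin{proof}
Take $\eps=\eps_T$, and let $\delta,K$ be as in Lemma~\ref{l:occ}. By \eqref{pT}, the function $t\mapsto p_t$ is Lipschitz on $[1,\infty)$. Hence $\prob_\theta\{T-\delta<\tau\le T\}\le C\delta$. Lemma~\ref{l:occ} and the strong Markov property at $\tau$ now give
\[
\prob_\theta\{\tau\le T,\ A_T<K\}\le C\eps^c .
\]
By Jensen's inequality and Proposition~\ref{prop:CIR}, 3), the expectations of $\bar r_T^{\,-\alpha/2}$ and $r_T$ are bounded. Apply Markov's inequality to these variables, and apply \eqref{expo} with $\lambda=K^{-1/4}$. We see that on $\{\tau\le T\}$, outside an event of probability at most $C\eps^c$,
\[
A_T\ge K,\qquad1/\bar r_T\le K^{1/2},\qquad r_T\le K,\qquad|M_T^\eps|\le K^{-1/4}A_T .
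\]
When these inequalities hold and $T$ is large, the denominator in \eqref{error} is at least $A_T-TK^{1/2}\ge A_T/2$. The absolute value of the numerator is at most
\[
CTK^{1/2}+\sigma K^{-1/4}A_T+CT^2\le CK^{-1/4}A_T .
\]
So $|a_T^*-a|\le CK^{-1/4}$. On the exceptional event we use $|a_T^*-a|\le T$.
\end{proof}

The remaining paths are governed by the reflected parameter. We therefore need moment bounds above the threshold.

\begin{lem}\label{l:feller}
Let $\theta\in\Theta_+$. Then $\sqrt T(a_T^*-a)$, $T\ge1$, is bounded in $L^q(\prob_\theta)$ for every $q\ge1$, and
\begin{equation}\label{linear}
\sqrt T(a_T^*-a)-\bigl(I(\theta)^{-1}\Delta_T\bigr)_1\to0\quad\text{in probability}.
\end{equation}
\end{lem}

\begin{proof}
1. Equation \eqref{sde} and It\^o's formula give
\begin{equation}\label{two}
\bar r_T-\frac ab=\frac{\sigma N_T-r_T+r_0}{bT},\qquad
\frac{H_T}T-\frac b\gamma=\frac{\log(r_T/r_0)-\sigma M_T}{\gamma T}.
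\end{equation}
By Proposition~\ref{prop:CIR}, 3), $r_T$ and $\log r_T$ are bounded in every $L^q$. By the second identity in \eqref{two}, the variable
\[
X_T:=\frac\gamma{\sigma^2}\Bigl(\frac\gamma2H_T-bT-\log\frac{r_T}{r_0}\Bigr)
\]
equals $-\frac\gamma\sigma M_T-\frac{\gamma^2}{2\sigma^2}H_T$. Thus $\E e^{X_T}\le1$, and so $\|H_T\|_q\le CT$. The Burkholder--Davis--Gundy inequality gives $\|M_T\|_q+\|N_T\|_q\le C\sqrt T$. Hence both differences in \eqref{two} are $O(T^{-1/2})$ in every $L^q$.

2. Fix $p\in(0,1)$ with $1+p<\alpha$. For $x>0$,
\[
0\le\frac1x-\frac1{x+\eps}\le\frac1x-\frac x{(x+\eps)^2}\le\frac{2\eps}{x(x+\eps)}\le\frac{2\eps^p}{x^{1+p}}.
\]
Therefore $0\le H_T-A_T\le H_T-B_T$ and $\E(H_T-B_T)\le CT\eps_T^p$.

3. Let $\Omega_T$ be the event that $H_T-B_T\le1$ and that both differences in \eqref{two} are at most $\eta$ in absolute value, where $\eta>0$ is small and fixed. By Steps 1 and 2, the probability of its complement decreases faster than every power of $T$. Since $|a_T^*-a|\le T$ for $T\ge a$, the complement can be ignored. On $\Omega_T$, for large $T$, the denominator of $\check a_T$ is at least $cT$ and
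\[
a_T^*=\phi\bigl(\bar r_TH_T/T\bigr)+O(1/T),\qquad\phi(x)=\frac{\sigma^2}2\cdot\frac x{x-1},
\]
with a nonrandom bound on the remainder. We have $\phi(a/\gamma)=a$ and $\phi'(a/\gamma)=-2\gamma^2/\sigma^2$. The moment bounds follow from Step 1. Taylor's formula and \eqref{two} show that the leading term of $\sqrt T(a_T^*-a)$ is $\frac{2\gamma}{\sigma\sqrt T}\bigl(\frac abM_T-N_T\bigr)$, which equals $(I(\theta)^{-1}\Delta_T)_1$.
\end{proof}

We can now show that both lower bounds are attained.

\begin{thm}\label{th:upper}
\leavevmode
\begin{enumerate}[1)]
\item The estimator $(a_T^*,b_T^*)$ is strongly consistent for all $a,b>0$.
\item If $2a>\sigma^2$, then $T\,\E_\theta(a_T^*-a)^2\to v(\theta)$.
\item If $2a<\sigma^2$, then
\[
\E_\theta(a_T^*-a)^2\sim(\sigma^2-2a)^2\,p_T,\qquad
\E_\theta(a_T^{**}-a)^2\sim\frac{(\sigma^2-a)(\sigma^2-2a)}{bT}\,p_T .
\]
\end{enumerate}
\end{thm}

\begin{proof}
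1. We use \eqref{error} with $\eps=\eps_T$. All relations in this step hold a.\,s. Since $A_T(\eps)$ decreases in $\eps$, the ergodic theorem and monotone convergence give
\[
\liminf_{T\to\infty}\frac{A_T(\eps_T)}T\ge\int_0^\infty\frac{p_\infty(x)}x\,dx>\frac ba .
\]
The integral is infinite if $2a\le\sigma^2$. Since $\bar r_T\to a/b$, the denominator in \eqref{error} eventually exceeds $cA_T$. It remains to show that each term of the numerator is $o(A_T)$.

The first term is $o(T)$. For the second, note that $\eps_T$ is constant on $(n-1,n]$. Apply \eqref{expo} with $\eps=e^{-n^2}$, $K=\sqrt n$ and any fixed $\lambda$. The Borel--Cantelli lemma gives $M_T^{\eps_T}=o(A_T)$. Next, $\log y_T\le\log(1+r_T)=o(T)$. For a lower bound on $\log y_T$ we distinguish three cases.
\begin{itemize}
\item If $2a>\sigma^2$, then $\log y_T\ge\log r_T=o(T)$, by \eqref{two}, Corollary~\ref{cor:clt} and the strong law for martingales.
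\item If $2a=\sigma^2$, then \eqref{ito} and $B_T\le A_T$ give $\log(y_T/y_0)\ge-bT+\sigma M_T^{\eps_T}=o(A_T)$.
\item If $2a<\sigma^2$, then $\log y_T\ge-\lceil T\rceil^2$. By Lemma~\ref{l:occ}, the strong Markov property at $\tau$ and the Borel--Cantelli lemma, eventually $A_T\ge e^{\nu\lceil T\rceil^2/4}$.
\end{itemize}
Thus $a_T^*\to a$, and consequently $b_T^*\to b$.

2. This follows from Lemma~\ref{l:feller} and Corollary~\ref{cor:clt}.

3. Apply Lemma~\ref{l:feller} at $\theta^\circ$. By \eqref{CS} and Lemma~\ref{l:lan}, under $\Q_{\theta,T}$ the variable $\sqrt T(a_T^*-a^\circ)$ has bounded moments of every order and converges in law to $\mathcal N(0,v(\theta^\circ))$. Hence
\[
\E_\theta[(a_T^*-a)^2;\tau>T]\sim(a^\circ-a)^2p_T .
\]
By Lemma~\ref{l:hit}, the event $\{\tau\le T\}$ contributes $o(p_T/T)$. This proves the first relation.

The map $x\mapsto\min\{x,\sigma^2-x\}$ is $1$-Lipschitz and sends both $a$ and $a^\circ$ to $a$. So
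\[
|a_T^{**}-a|\le|a_T^*-a|,\qquad|a_T^{**}-a|\le|a_T^*-a^\circ| .
\]
The first inequality and Lemma~\ref{l:hit} show that $\{\tau\le T\}$ again contributes $o(p_T/T)$. The second inequality is an equality when $a_T^*\ge\sigma^2/2$, an event whose $\Q_{\theta,T}$-probability tends to one. Uniform integrability gives $T\,\E_{\Q_{\theta,T}}(a_T^{**}-a)^2\to v(\theta^\circ)$, as required.
\end{proof}

\begin{remark}
There is no comparable gain for $b$. We have
\[
b_T^*-b=\frac{(a_T^*-a)-b(\bar r_T-a/b)}{\bar r_T}.
\]
The first identity in \eqref{two} holds for all $\theta$. Together with \eqref{linear} and Theorem~\ref{th:upper}, it shows that $\sqrt T(b_T^*-b)$ is asymptotically normal, with variance $2b$ if $2a>\sigma^2$ and $\sigma^2b/a$ if $2a<\sigma^2$. The first value is $(I(\theta)^{-1})_{22}$. The second is the inverse Fisher information for $b$ when $a$ is known. The asymptotic variance of $\tilde b_T$ is $2b(a+\sigma^2)/a$ (Prykhodko and Ralchenko, 2025), which is less than three times these values.
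\end{remark}

\heading{6. COMPARISON OF THE RISKS}

The table summarizes the results for $2a<\sigma^2$. The first and third lower bounds hold along a sequence $T\to\infty$, for almost every parameter. The second holds at every parameter. The estimator in the last column attains the order in the first row and the exact constant in the other two rows.

\begin{center}
\small
\begin{tabular}{lll}\toprule
Class of estimators of $a$ & Best mean squared error & Attained by\\\midrule
Functions of fixed integrals satisfying \eqref{adm} & of order $1/T$ & $\tilde a_T$\\
Consistent for all $a,b>0$ & $(\sigma^2-2a)^2p_T$ & $a_T^*$\\
Arbitrary & $(\sigma^2-a)(\sigma^2-2a)p_T/(bT)$ & $a_T^{**}$\\\bottomrule
\end{tabular}
\end{center}

The ratio of the last two risks is $bT(\sigma^2-2a)/(\sigma^2-a)$. This is the asymptotic price of consistency on both sides of the Feller threshold. The estimator $a_T^{**}$ avoids it by converging to the wrong value $\sigma^2-a$ when $2a>\sigma^2$.

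The exponential rates use the behavior of the path at the level $\eps_T$ and are specific to continuous observation. We make no claim about them for sampled data.

\heading{BIBLIOGRAPHY}

\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Alfonsi, A. (2015). \emph{Affine Diffusions and Related Processes: Simulation, Theory and Applications}. Springer.

Bahadur, R.\,R. (1964). On Fisher's bound for asymptotic variances. \emph{Ann. Math. Statist.} 35, 1545--1552.

Ben Alaya, M., Kebaier, A. (2012). Parameter estimation for the square-root diffusions: ergodic and nonergodic cases. \emph{Stoch. Models} 28, 609--634.

Ben Alaya, M., Kebaier, A. (2013). Asymptotic behavior of the maximum likelihood estimator for ergodic and nonergodic square-root diffusions. \emph{Stoch. Anal. Appl.} 31, 552--573.

Bhattacharya, R.\,N., Ranga Rao, R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

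Borodin, A.\,N., Salminen, P. (2002). \emph{Handbook of Brownian Motion: Facts and Formulae}, 2nd ed. Birkh\"auser.

Brown, L.\,D., Low, M.\,G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24, 2524--2535.

Deelstra, G., Delbaen, F. (1995). Long-term returns in stochastic interest rate models. \emph{Insurance Math. Econom.} 17, 163--169.

Dehtiar, O., Mishura, Y., Ralchenko, K. (2022). Two methods of estimation of the drift parameters of the Cox--Ingersoll--Ross process: continuous observations. \emph{Comm. Statist. Theory Methods} 51; arXiv:2005.05262.

du Roy de Chaumaray, M. (2017). Large deviations for the squared radial Ornstein--Uhlenbeck process. \emph{Theory Probab. Appl.} 61; arXiv:1407.4949.

G\"oing-Jaeschke, A., Yor, M. (2003). A survey and some generalizations of Bessel processes. \emph{Bernoulli} 9, 313--349.

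Lambert, A. (2007). Quasi-stationary distributions and the continuous-state branching process conditioned to be never extinct. \emph{Electron. J. Probab.} 12, 420--446.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1, 277--330.

Overbeck, L. (1998). Estimation for continuous branching processes. \emph{Scand. J. Statist.} 25, 111--126.

Pap, G., Szab\'o, T.\,T. (2016). Change detection in the Cox--Ingersoll--Ross model. \emph{Stat. Risk Model.} 33; arXiv:1502.07102.

Poberezhets, A., Ralchenko, K. (2026). Asymptotic normality and moment convergence of drift estimators in the CKLS model. arXiv:2612.18404.

Prykhodko, O., Ralchenko, K. (2025). Discretization and asymptotic normality of drift parameters estimator in the Cox--Ingersoll--Ross model. \emph{Austrian J. Statist.} 54, 82--99.

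van der Vaart, A.\,W., Wellner, J.\,A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\endgroup

\end{document}
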